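# Instance Optimal Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a $d$-dimensional quantum state can be learned in trace norm from $n$ copies. The benchmark is an oracle that is told all the eigenvalues of the state and may use any collective measurement tailored to them. We show that one algorithm matches this oracle on every state, with the same number of copies, up to an additive term that vanishes with $n$ uniformly in the state and the dimension. The algorithm needs no prior information if the rank is at most $d/2$ or if $n=\Omega(d^2)$. Otherwise it needs a single number, the median eigenvalue, and for $n=o(d^2/\log^2 d)$ some such advice is necessary. This gives a quantum counterpart of Valiant and Valiant's instance optimal learning theorem. For $n=o(d^2)$ we also determine the optimal error of every state in closed form.

## 1 Introduction

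What is the most accurate way to reconstruct a quantum state from $n$ copies? The worst-case answer is known up to constant factors: $\Theta(d^2/\epsilon^2)$ copies for error $\epsilon$. This does not tell us which algorithm makes the best use of the state at hand, or whether any single algorithm does. Two examples show that the standard estimates can be improved.

**Example 1.** With $3d$ copies of a pure state, the best measurement returns a unit vector $y$ whose squared overlap with the truth is about $3/4$. The estimate $yy^*$ has trace norm error about $1$, no better than reporting zero. The estimate $\frac12yy^*$ has error about $0.87$.

**Example 2.** With $100d^2$ copies of $I/d$, the eigenvalues of the standard estimate of Keyl [Key06] spread about $20\%$ to either side of $1/d$. Someone who knows the spectrum makes no error. To compete, an algorithm must recognize this spread as noise, while keeping it for states whose eigenvalues really do vary.

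Valiant and Valiant [VV16] proved that one algorithm learns every discrete distribution in $\ell_1$ distance essentially as well as an oracle that knows the probabilities and lacks only their labels. The quantum analogue of their oracle knows the eigenvalues of $\rho$ and lacks only the eigenvectors. Write $opt(\rho,n)$ for its least expected trace norm error. This oracle has an advantage with no classical counterpart, since it can use its knowledge to choose *which measurement to perform*. Our main result is that all of its knowledge is worth at most one number.

**Theorem 1.** *There are a function $err(n)\to0$ and an algorithm with the following guarantee. Given $n$ copies of any state $\rho$ in any dimension $d$, and given also the median eigenvalue of $\rho$ if $n<err(n)\,d^2$, it outputs a matrix $\hat\rho$ with*
$$\mathbb E\|\rho-\hat\rho\|_1\le opt(\rho,n)+err(n).$$

The median is zero for states of rank at most $d/2$, so they require no advice. The same is true of the unbounded domain in [VV16], which is why no exception arises there. As in that paper, neither the algorithm nor the oracle has to normalize its output. In general the advice cannot be dropped.

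**Proposition 1.** *If $n=o(d^2/\log^2d)$, no algorithm without advice has expected error $opt(\rho,n)+o(1)$ for all $\rho$.*

Below the scale $n\approx d^2$ we can compute the optimal error. Let $\psi(u)=1$ for $u\le1$ and $\psi(u)=2\sqrt u/(1+u)$ for $u\ge1$. For a state with eigenvalues $p_i$ and median eigenvalue $\theta$, put $\Psi(\rho,n)=\sum_ip_i\,\psi(np_i/d)$.

**Theorem 2.** *If $n=o(d^2)$ then, uniformly in $\rho$,*
$$opt(\rho,n)=\Psi(\rho,n)-1+\|\rho-\theta I\|_1+o(1),$$
*and Algorithm 1 attains this error.*

Thus an eigenvector is worth reporting only once its eigenvalue exceeds $d/n$. Since $u\psi(u)$ is concave, flat spectra are the hardest of a given rank. So for $r=o(d)$ and fixed $\epsilon\in(0,1)$, the number of copies necessary and sufficient for expected trace norm error $\epsilon$ on all rank $r$ states is
$$(1+o(1))\big(1+\sqrt{1-\epsilon^2}\big)^2\,rd/\epsilon^2 .$$

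We do not obtain a rate for $err(n)$, and our algorithm for $n=\Theta(d^2)$ is not computationally efficient. We also leave open where, between $d^2/\log^2d$ and $d^2$ copies, the need for advice ends.

### 1.1 Our Approach

For $n\ll d^2$ we shrink the eigenvalues of Keyl's estimate and prove a matching lower bound against all measurements. For $n\gg d^2$ every state can be learned with vanishing error. The difficult range is $n=\Theta(d^2)$. There we do not know the oracle's measurement, and we compete with it without identifying it.

The algorithm first measures the Young diagram $\lambda$ of the copies, which plays the role of the fingerprint of a classical sample. It computes the most likely spectrum, throws away $o(n)$ copies, and treats the others optimally for that spectrum. The analysis has two steps.

First, the discarded copies *could* have been used to estimate the error of the output. By symmetry, the distribution of that estimate given $\lambda$ does not depend on $\rho$. So all spectra under which $\lambda$ is plausible agree about the error of every measurement of the remaining copies. This lets us choose among incompatible measurements without trying any of them.

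Second, we show that discarding $o(n)$ copies costs $o(1)$. This is the main technical step, because in high dimensions the optimal error of an estimation problem can drop abruptly at a threshold. We use a positivity theorem from complex geometry to turn an optimal measurement into one that fails with probability $e^{-\Omega(n)}$. We then show that losing $o(n)$ copies amounts to slightly perturbing the input and multiplying probabilities by $e^{o(n)}$.

### 1.2 Related Work

**Instance optimal learning.** The benchmark and the form of Theorem 1 come from [VV16]. Orlitsky and Suresh [OS15], and later Han et al. [HNSW25], studied the corresponding classical problem for Kullback–Leibler loss. Our first step adapts the argument of Acharya et al. [ADOS17] that maximum likelihood on fingerprints inherits the accuracy of any sufficiently confident estimator.

**Tomography.** The worst-case bounds are due to [OW16, HHJ+17, SSW25]. Sharp optimality results are known for pure states [Hay98], for fixed dimension as $n\to\infty$ [KG09], and for large deviation exponents [GMPW26]. To our knowledge, no earlier work attains the optimal trace norm error for each mixed state in growing dimension. Eigenvalue shrinkage is well developed for classical covariance estimation [LW12, DGJ18], and the $2\times2$ calculation behind Algorithm 1 is of the kind used in [DGJ18].

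**Estimation with $o(d^2)$ copies.** The spectrum and the trace distance can be estimated with $o(d^2)$ copies [PSTW26, BST26, CGW26], and not with many fewer [FOW26, Wan26]. Like [CGW26], our Proposition 4 combines tomography with polynomial approximation. We prove it because we need an exponentially small failure probability. The proof uses the random purification channel of [TWZ25], which was applied to tomography in [PSTW25].

### 1.3 Definitions

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. The eigenvalues of $\rho$ are $p_1\ge\dots\ge p_d$. The median $\theta=p_{\lfloor d/2\rfloor+1}$ minimizes $c\mapsto\|\rho-cI\|_1$. Integrals over unitary groups use the Haar probability measure.

**Definition 1.** An *algorithm* on $n$ copies is a measurement on $(\mathbb C^d)^{\otimes n}$ whose outcomes are Hermitian matrices. We set
$$opt(\rho,n)=\inf_{\mathcal A}\max_{U}\ \mathbb E\big\|U\rho U^*-\mathcal A\big((U\rho U^*)^{\otimes n}\big)\big\|_1 .$$

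An algorithm is *covariant* if rotating its input by $U$ conjugates its output by $U$. Applying a random rotation and undoing it on the output makes any algorithm covariant, so the infimum may be restricted to these. An output with $\|\sigma\|_1>2$ is worse than $0$. We may therefore assume $\|\sigma\|_1\le2$, so that errors are at most $3$. For fixed $n$ and $d$ all expected errors are continuous in $\rho$, so we take $\rho$ invertible when convenient.

**Definition 2.** By Schur–Weyl duality, $\rho^{\otimes n}=\bigoplus_\lambda I_{f^\lambda}\otimes\pi_\lambda(\rho)$. Here $\lambda$ is a partition of $n$ with at most $d$ rows, $f^\lambda$ counts its standard tableaux, and $\pi_\lambda$ is the irreducible representation of $GL_d$ on a space $V_\lambda$ of dimension $d_\lambda$. *Measuring the Young diagram* returns $\lambda$ with probability $f^\lambda s_\lambda(\rho)$, where $s_\lambda=\operatorname{tr}\pi_\lambda$.

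There are at most $e^{3\sqrt n}$ partitions of $n$.

**Definition 3.** Let $v\in V_\lambda$ be the unit highest weight vector, and put $v_y=\pi_\lambda(y)v$ for $y\in U(d)$. *Keyl's measurement* measures $\lambda$ and then applies the measurement $\{d_\lambda v_yv_y^*\,dy\}$.

Given $y$, factor $\rho^{1/2}y=xB$ with $x$ unitary and $B$ upper triangular with positive diagonal. Then $y^*\rho y=B^*B$ and $x^*\rho x=BB^*$. Put $g_i=B_{ii}^2$ and $a_i=(BB^*)_{ii}$. Since $\pi_\lambda(\rho^{1/2})v_y=\prod_iB_{ii}^{\lambda_i}\,v_x$, the outcome $(\lambda,y)$ has density $f^\lambda d_\lambda\prod_ig_i^{\lambda_i}$, and
$$\pi_\lambda(\rho)=d_\lambda\int\prod_ig_i^{\lambda_i}\ v_xv_x^*\,dy.\tag{1}$$
We call the distribution of $y$ given $\lambda$ *Keyl's law*.

## 2 Shrinking the Young diagram

This section treats $n=o(d^2)$. The column $y_i$ of Keyl's outcome behaves like an eigenvector of eigenvalue $\lambda_i/n$ observed with squared overlap $c_i=\lambda_i/(\lambda_i+d)$. In trace norm, the best weight for such a vector is $(2c_i-1)_+$ times its eigenvalue.

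> **Algorithm 1.**
> **Input:** $n$ copies of $\rho$, and its median eigenvalue $\theta$.
> - Perform Keyl's measurement, obtaining $(\lambda,y)$.
> - Set $q_i=\frac{\lambda_i}{n}\cdot\frac{(\lambda_i-d)_+}{\lambda_i+d}$ and $\hat\tau=\sum_iq_i\,y_iy_i^*$.
> - Output $\hat\tau+\theta I$.

The two parts of the output can be analyzed separately.

**Fact 1.** *If $\tau$ is Hermitian of rank at most $R$, then $\|\rho-\tau-cI\|_1$ is within $2|c|R$ of $\|\rho-\tau\|_1-1+\|\rho-cI\|_1$.*

*Proof.* The eigenvalue counting functions of $\rho-\tau$ and $\rho$ differ by at most $R$, and $t\mapsto|t-c|-|t|$ has total variation $2|c|$. ∎

**Proposition 2.** *If $n=o(d^2)$, then $\mathbb E\|\rho-\hat\tau\|_1\le\Psi(\rho,n)+o(1)$.*

**Proposition 3.** *Let $n=o(d^2)$. There is a real function $c(\sigma)$, not depending on $\rho$, such that for every spectrum, with a Haar random eigenbasis, the output $\sigma$ of every algorithm satisfies*
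$$\mathbb E\|\rho-\sigma\|_1\ge\Psi(\rho,n)-1+\mathbb E\|\rho-c(\sigma)I\|_1-o(1).$$

Both are proved in Appendix C. Since $\hat\tau$ has rank at most $n/d=o(d)$ and $\theta\le2/d$, they combine with Fact 1 to give Theorem 2.

## 3 Choosing a measurement

Now let $n=\Theta(d^2)$. Suppose we measure the Young diagram of all $n$ copies, discard the last $m$ registers, and apply a covariant algorithm $\mathcal A$ to the other $n-m$. Let $risk_\lambda(\mathcal A,\rho)$ be the expected error conditioned on the diagram being $\lambda$. It depends on $\rho$ only through its spectrum. The best error available to an oracle that works this way is
$$opt_m(\rho,n)=\mathbb E_\lambda\inf_{\mathcal A}risk_\lambda(\mathcal A,\rho).$$

> **Algorithm 2.**
> **Input:** $n$ copies of $\rho$, and an integer $m<n$.
> - Measure the Young diagram $\lambda$, and find a state $\tilde\rho$ maximizing $s_\lambda(\tilde\rho)$.
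> - Find a covariant $\mathcal A_\lambda$ minimizing $risk_\lambda(\cdot,\tilde\rho)$ to within $1/n$.
> - Discard $m$ registers, apply $\mathcal A_\lambda$ to the rest, and return its output.

The following estimator, constructed in Appendix A, is used only in the analysis.

**Proposition 4.** *Fix $\epsilon,\delta,L>0$ and let $d$ be large enough. Given a Hermitian $\sigma$ with $\|\sigma\|_1\le2$ and $\epsilon d^2$ copies of any $\rho$, one can output a number in $[0,3]$ that is within $\delta$ of $\|\rho-\sigma\|_1$ except with probability $e^{-Ld}$.*

**Lemma 1.** *If $n=\Theta(d^2)$ and $m=\Omega(n)$, Algorithm 2 has expected error at most $opt_m(\rho,n)+o(1)$, uniformly in $\rho$.*

*Proof.* Fix $\delta>0$, and fix $L$ with $Ld\ge5\sqrt n$. For a covariant $\mathcal A$, consider this experiment: measure $\lambda$, obtain $\sigma$ from $\mathcal A$, and run the estimator of Proposition 4 on the last $m$ registers. We precede the estimator by a random rotation of both its copies and $\sigma$.

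The distribution of the estimate is then unchanged if all $n$ registers are rotated by the same unitary. Averaged over such rotations, the state conditioned on $\lambda$ is maximally mixed on its block. So the conditional mean $M_\lambda(\mathcal A)$ of the estimate does not depend on $\rho$.

Measuring $\lambda$ and ignoring the outcome leaves $\rho^{\otimes n}$ unchanged. Hence the estimator fails with overall probability at most $e^{-Ld}$. Call $\lambda$ *plausible* for $\rho$ if its probability is at least $e^{-4\sqrt n}$. For such $\lambda$ the conditional failure probability is at most $e^{-\sqrt n}$, so
$$|risk_\lambda(\mathcal A,\rho)-M_\lambda(\mathcal A)|\le\delta+3e^{-\sqrt n}\qquad\text{for every covariant }\mathcal A.$$

A diagram plausible for $\rho$ is also plausible for $\tilde\rho$, so the same bound holds for $\tilde\rho$. Therefore $risk_\lambda(\mathcal A_\lambda,\rho)\le\inf_{\mathcal A}risk_\lambda(\mathcal A,\rho)+4\delta+o(1)$. The implausible diagrams have total probability at most $e^{-\sqrt n}$, and $\delta$ was arbitrary. ∎

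It remains to show that the discarded registers were not needed. This is proved in Appendix B.

**Theorem 3.** *If $n=\Theta(d^2)$ and $m=o(n)$, then $opt_m(\rho,n)\le opt(\rho,n)+o(1)$, uniformly in $\rho$.*

*Proof of Theorem 1.* Fix $A>1$ and consider the range $d^2/A\le n\le Ad^2$. Lemma 1 holds for each fixed ratio $m/n$, so it also holds if $m/n\to0$ slowly enough. By Theorem 3, Algorithm 2 then has error $opt(\rho,n)+o(1)$ uniformly on this range. This remains true if $A=A(n)\to\infty$ slowly enough.

For $n<d^2/A(n)$ use Algorithm 1, which is covered by Theorem 2. For $n>A(n)d^2$ use Keyl's original estimate, whose expected error is at most $2d/\sqrt n$ by [OW16, Theorem 1.2]. Let $err(n)$ be the larger of $1/A(n)$ and the worst excess error in these three ranges. ∎

## A Proof of Proposition 4

We first convert copies into Gaussian data. There is a channel mapping $\rho^{\otimes j}$ to $\mathbb E|M\rangle\langle M|^{\otimes j}$, where $|M\rangle$ is a uniformly random purification, viewed as a $d\times d$ matrix with $MM^*=\rho$ ([TWZ25]; see [PSTW25, Theorem 1.1]). Take $j$ Poisson with mean $\epsilon d^2/2$. In Fock space the result is a coherent state with a random phase, on which we perform heterodyne detection. Thus $\epsilon d^2$ copies yield, up to total variation error $e^{-\Omega(\epsilon d^2)}$, a matrix
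$$Y=A+G,\qquad AA^*=d\rho,$$
where $G$ is independent of $A$ and has independent complex Gaussian entries of variance $2/(\epsilon d)$. For some $\kappa=\kappa(\epsilon,L)$ we have $\|G\|\le\kappa$ except with probability $e^{-2Ld}$.

**Lemma 2.** *For all $\epsilon,L>0$ there is a $C$ such that for all large $d$ and all $K\ge C$, a covariant measurement on $\epsilon d^2$ copies returns a projector $P$ and a Hermitian matrix $\rho_0$ satisfying, except with probability $e^{-Ld}$,*
$$\operatorname{rank}P\le16d/K,\qquad\|P^\perp\rho P^\perp\|\le K/d,\qquad\|\rho-\rho_0-P^\perp\rho P^\perp\|_1\le C/\sqrt K.$$

*Proof.* Assume $\|G\|\le\kappa\le\sqrt K/4$. Let $P$ project onto the left singular vectors of $Y$ with singular value above $\sqrt K/2$, and let $\rho_0=PYY^*P/d$. Then $A$ has at least $\operatorname{rank}P$ singular values above $\sqrt K/4$, and $\|P^\perp A\|\le\sqrt K$. Since $\|A\|_2^2=d$, the first two claims follow.

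Put $E=\rho-YY^*/d$, so that $\|E\|_2\le(2\kappa+\kappa^2)/\sqrt d$. The matrix in the third claim is $E-P^\perp EP^\perp$. Its trace norm is at most $2\sqrt{\operatorname{rank}P}\,\|E\|_2$. ∎

*Proof of Proposition 4.* It suffices to achieve error $O(\delta)$ and failure probability $O(e^{-Ld})$ from $2\epsilon d^2$ copies, for $\delta<1$. Apply Lemma 2 with a constant $K$ such that $C/\sqrt K\le\delta$, condition on its success, and put $\rho_1=P^\perp\rho P^\perp$.

The known matrix $\sigma-\rho_0$ has trace norm at most $5$. Split it spectrally as $\tau+\tau'$, where $\tau'$ carries the eigenvalues of modulus above $K/(\delta d)$. Then $\operatorname{rank}\tau'\le5\delta d/K$, so compressing $\rho_1$ to the kernel of $\tau'$ changes it by at most $10\delta$ in trace norm. Hence
$$\|\rho-\sigma\|_1=\|\tau'\|_1+\|\rho_1-\tau\|_1\pm O(\delta).$$

Fix a real polynomial $f$ within $\delta$ of $|t|$ on $[-2K/\delta,2K/\delta]$. It remains to estimate $F=\frac1d\operatorname{tr}f(d\rho_1-d\tau)$. Obtain a fresh $Y$, put $Z=P^\perp Y$, and let $G'$ be an independent copy of $P^\perp G$. Define
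$$\hat F(Z)=\mathbb E_{G'}\,\tfrac1d\operatorname{tr}f\big((Z+iG')(Z^*+iG'^*)-d\tau\big).$$
This is real, by the symmetry $G'\to-G'$. It has mean $F$, because $\mathbb E\,h(a+g+ig')=h(a)$ for every polynomial $h$ and independent, identically distributed centered real Gaussian vectors $g,g'$.

The norm $\|d\tau\|$ and each moment of $\|G'\|$ are bounded. Differentiating therefore gives $\|\nabla\hat F(Z)\|_2\le C'(1+\|Z\|)^{C'}/\sqrt d$, with $C'$ independent of $d$. By the Gaussian Poincaré inequality, $\operatorname{Var}\hat F=O(d^{-2})$.

The convex set $\{\|Z\|\le\sqrt K+\kappa\}$ has probability at least $1-e^{-2Ld}$. On it, $\hat F$ agrees with a globally $O(d^{-1/2})$-Lipschitz function. That function has median $F+O(1/d)$ by the variance bound. By Gaussian concentration, it deviates from its median by $\delta$ with probability $e^{-\Omega(d^2)}$. We output $\|\tau'\|_1+\hat F(Z)$, truncated to $[0,3]$. ∎

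## B Proof of Theorem 3

Fix $\delta\in(0,1)$ and a sequence of instances with $d\to\infty$, $n=\Theta(d^2)$ and $m=o(n)$. It suffices to find a subsequence along which $opt_m\le opt+9\delta+o(1)$.

### B.1 Setting aside the large eigenvalues

Pass to a subsequence along which the measures placing mass $p_i$ at $dp_i$ converge weakly on $[0,\infty]$. Then there are a constant $K$ and a sequence $K_d\to\infty$ such that the eigenvalues in $(K/d,K_d/d]$ sum to at most $\delta$. Split $\rho=\rho_s+\rho_{mid}+\rho_{big}$ spectrally at these two thresholds. The real task is to estimate $\rho_s$.

Fix $\lambda$, draw $y$ from Keyl's law, and factor $\rho^{1/2}y=xB$. Put
$$Z=x^*\rho_sx,\qquad\varphi(\sigma)=\mathbb E\|Z-\sigma\|_1.$$
Note that $0\preceq Z\preceq BB^*$ and $\|Z\|_2^2\le K/d$. By (1), the state on $V_\lambda$ is the mixture $\mathbb E\,v_xv_x^*$. This has the following consequence.

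$(\ast)$ *A covariant measurement on $V_\lambda$ estimates $\rho_s$ with expected error $\mathbb E\varphi(\sigma')$, where $\sigma'$ is its output on input $v$.*

For a function $\phi$ on $U(d)$, let $T[\phi]=d_\lambda\int\phi(x)v_xv_x^*\,dx$. Put $\phi_\sigma(x)=\varphi(x^*\sigma x)$. Let $e_\lambda$ be the minimum, over $\|\sigma\|_1\le2$, of the least eigenvalue of $T[\phi_\sigma]$.

**Lemma 3.** *(a) $\mathbb E\,e_\lambda\le opt(\rho,n)+5\delta+o(1)$.*

*(b) A covariant measurement on $m'=o(n)$ copies returns $\rho_0$ such that $\|\rho-\rho_0-\rho_s\|_1\le\delta+o(1)$ with probability $1-o(1)$.*

*Proof.* (a) For a covariant measurement $\mathcal M$ on $V_\lambda$, the error in $(\ast)$ equals $d_\lambda^{-1}\int\operatorname{tr}(T[\phi_\sigma]\mathcal M(d\sigma))$, which is at least $e_\lambda$. So it suffices to convert an estimate $\sigma$ of $\rho$ covariantly into an estimate of $\rho_s$.

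Let $Q$ project onto the eigenvalues of $\sigma$ of modulus at most $K/(\delta d)$. Then $\operatorname{rank}Q^\perp\le2\delta d/K$, so $\|\rho_s-Q\rho_sQ\|_1\le4\delta$. The matrix $\rho_s-Q\sigma$ has norm $O(1/d)$, and $Q\rho_{big}Q$ has rank $o(d)$. By interlacing, adding the second to the first lowers its trace norm by at most $o(1)$. Hence
$$\|\rho_s-Q\sigma\|_1\le\|Q(\rho-\sigma)Q\|_1+5\delta+o(1)\le\|\rho-\sigma\|_1+5\delta+o(1).$$

(b) Apply Lemma 2 with threshold $\sqrt{K_d}$, with $L=1$, and with $\epsilon\to0$ slowly enough that its error is $o(1)$. The matrix $P^\perp\rho_{big}P^\perp$ has norm at most $\sqrt{K_d}/d$ and rank at most $d/K_d$, so its trace is $o(1)$. Also $\|\rho_s-P^\perp\rho_sP^\perp\|_1\le2\operatorname{rank}(P)K/d=o(1)$. ∎

### B.2 The loss ignores local rotations

Let $P_k(x)$ project onto the span of the first $k$ columns of $x$. With $u=x^*x'$, define
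$$\mathsf D(x,x')=\frac1{d^2}\sum_{k=1}^{d-1}\|P_k(x)-P_k(x')\|_2^2=\frac1{d^2}\sum_{i,j}|i-j|\,|u_{ij}|^2 .$$
Then $\sqrt{\mathsf D}$ is a left-invariant pseudometric bounded by $1$. It barely changes when nearby columns are mixed. We show that the same is true of the loss.

**Lemma 4.** *There is a constant $\Lambda\ge1$ such that for all large $d$ and all $\lambda,\sigma,x,x'$,*
$$\phi_\sigma(x)\le\phi_\sigma(x')+\Lambda\,\mathsf D(x,x')+\delta.$$

*Proof.* Let $\eta,\epsilon_0\in(0,1)$ and $N$ be constants to be chosen. Cut $\{1,\dots,d\}$ into $N$ intervals of nearly equal length, called blocks. For a block $J$, let $B_J$ be the corresponding diagonal block of $B$. Let $\mathrm{AM}_J$ and $\mathrm{GM}_J$ be the arithmetic and geometric means of the eigenvalues of $B_J^*B_J$, and let $t_J=\sum_{i\ge\min J}a_i$.

Call $J$ *early* if $\min J\le\eta d$, and *late* if $t_J<\eta$. Any other block is *good* if $\mathrm{AM}_J\le e^{\epsilon_0}\mathrm{GM}_J$, and *bad* otherwise.

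**Step 1: few blocks are bad.** Condition on the columns of $y$ before $J$. The remaining $d'$ columns follow Keyl's law for the remaining rows $\mu$ of $\lambda$ and for the Schur complement $\rho'$, which has trace $t_J$. Renumber so that $J=\{1,\dots,b\}$.

For real $\mu$, put $\ell_i=\mu_i+d'-i$ and $\Phi(\ell)=\int\prod_ig_i^{\mu_i}dy$. The Gelfand–Naimark formula [GN57] and the Harish-Chandra–Itzykson–Zuber formula together give
$$\Phi(\ell)=c(\rho')\int\exp\operatorname{tr}\big(U\operatorname{diag}(\ell)U^*\log\rho'\big)\,dU.$$
We use two consequences.

- $\Phi$ is symmetric and convex, hence Schur-convex, as in [Sra16].
- Up to a constant, $\Phi(\ell)\prod_{i<j}(\ell_i-\ell_j)$ is the integral of the exponential of a linear function over the Gelfand–Tsetlin patterns with top row $\ell$ [Bar01]. By Prékopa's theorem it is log-concave on decreasing $\ell$.

Let $G_i=\Phi(\ell+\mathbf 1_{\{i\}})/\Phi(\ell)$ be the conditional mean of $g_i$. Schur-convexity gives $G_1\ge G_2\ge\cdots$ and
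$$\mathbb E\,\mathrm{GM}_J=\Phi(\ell+\mathbf 1_J/b)/\Phi(\ell)\ge G_b.$$
At partitions, $\Phi=s_\mu(\rho')/s_\mu(I)$. So by Pieri's rule $t_J/d'$ is a weighted average of the $G_i$, and $G_1\ge t_J/d$. Given the span of the columns in $J$, those columns follow Keyl's law for the compression of $\rho'$ to that span. The same argument applied there gives $\mathbb E\,\mathrm{AM}_J\le G_1$. Finally, log-concavity gives
$$\frac{\mathbb E\,\mathrm{GM}_J^2}{(\mathbb E\,\mathrm{GM}_J)^2}=\frac{\Phi(\ell+2\cdot\mathbf 1_J/b)\,\Phi(\ell)}{\Phi(\ell+\mathbf 1_J/b)^2}\le\prod_{i\le b<j}\Big(1+\frac1{b^2(\ell_i-\ell_j)^2}\Big)\le e^{2/b}.$$

Thus $\mathrm{GM}_J\ge G_b/2$ with probability $1-o(1)$. By Markov's inequality for $\mathrm{AM}_J-\mathrm{GM}_J$, a block that is neither early nor late is bad with conditional probability at most
$$o(1)+\frac{4(G_1-G_b)}{\epsilon_0G_1}\le o(1)+\frac{4d}{\epsilon_0\eta}(G_1-G_b).$$
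(If $G_b<G_1/2$, the first bound exceeds $1$.) The unconditional means $\mathbb Eg_i$ decrease and sum to at most $1$, so $\mathbb Eg_i\le1/i$. Summing over blocks and telescoping, the expected number of bad blocks is at most $4/(\epsilon_0\eta^2)+o(1)$.

**Step 2: the law of $Z$ is nearly invariant.** Let $\mathcal K$ be the group of block diagonal unitaries. Condition on the coset $y\mathcal K=y_0\mathcal K$, which determines the type of every block. Write $\rho^{1/2}y_0=x_0B_0$, where $x_0$ is unitary and $B_0$ is block upper triangular with positive definite diagonal blocks $W_J^{1/2}$. Then $y=y_0h$ and $x=x_0h'$, where $h,h'\in\mathcal K$ and
$$W_J^{1/2}h_J=h'_JB_J.$$
The $h_J$ are independent, and $h_J$ follows Keyl's law for $W_J$ and the rows of $\lambda$ in $J$.

Take a good block of size $b$, and rescale so that $\mathrm{AM}_J=1$. Both $W_J^{1/2}$ and $B_J$ have squared Frobenius norm $b$ and trace at least $be^{-\epsilon_0/2}$. Both are therefore within $\sqrt{b\epsilon_0}$ of $I$, and $\|h'_J-h_J\|_2\le2\sqrt{b\epsilon_0}$.

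Let $w_i$, for $i\in J$, be the eigenvalues of $W_J$ in decreasing order. Let $\bar\lambda$ and $o_J$ be the mean and the range of the $\lambda_i$ in $J$. The unnormalized density of $h_J$ is at most $\prod w_i^{\lambda_i}$. Its integral is a normalized Schur polynomial, which is at least $\prod w_i^{\bar\lambda}$ by the inequality of the means. So the log-density is at most
$$o_J\sum_i|\log w_i|\le o_J\Big(4\sum_i|\sqrt{w_i}-1|+b\epsilon_0\Big)\le5o_Jb\sqrt{\epsilon_0}.$$

A law on $U(b)$ with relative entropy $H$ can be coupled to Haar measure with mean squared Frobenius distance $O(H/b)$ [MM13, OV00]. So we can couple $h'_J$ to a Haar unitary $k_J$ with $\mathbb E\|h'_J-k_J\|_2^2=O(o_J\sqrt{\epsilon_0}+b\epsilon_0)$. Over the good blocks, $\sum o_J\le n/(\eta d)=O(d/\eta)$.

On all other blocks take an independent Haar $k_J$. Early and bad blocks each contribute squared distance at most $4b$. Rotating the late blocks moves $Z$ by at most $4\sqrt\eta$ in trace norm, because $Z$ has trace below $\eta$ on them. With $Z_0=x_0^*\rho_sx_0$ we have $Z=h'^*Z_0h'$, and so
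$$\mathbb E\|Z-k^*Z_0k\|_1\le4\sqrt\eta+\sqrt K\cdot O\Big(\eta+\frac{\sqrt{\epsilon_0}}{\eta}+\frac1{N\epsilon_0\eta^2}\Big)^{1/2}+o(1).$$
Choose $\eta$, then $\epsilon_0$, then $N$ to make this at most $\delta/4$. The law of $k^*Z_0k$ is $\mathcal K$-invariant. Hence $|\varphi(k^*\sigma k)-\varphi(\sigma)|\le\delta/2$ for every $\sigma$ and every fixed $k\in\mathcal K$.

**Step 3: conclusion.** Let $u=x^*x'$, let $u_0$ be its block diagonal part, and let $k\in\mathcal K$ be the unitary polar factor of $u_0$. Then $\|u-k\|_2\le2\|u-u_0\|_2$. Fix $\gamma>0$, and count separately the rows within $\gamma d$ of a block boundary. This gives $\|u-u_0\|_2^2\le d\,(3\gamma N+\mathsf D(x,x')/\gamma)$. Therefore
$$|\phi_\sigma(x)-\phi_\sigma(x')|\le\frac\delta2+4\sqrt K\,\big(3\gamma N+\mathsf D(x,x')/\gamma\big)^{1/2}.$$
Taking $\gamma$ small and then $\Lambda$ large proves the lemma. ∎

### B.3 Making failure exponentially unlikely

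Fix $\sigma$ attaining $e_\lambda$, and define
$$\tilde\phi(x)=\min_{x'}\big[\phi_\sigma(x')+\Lambda\,\mathsf D(x,x')\big].$$
By Lemma 4, $\tilde\phi\le\phi_\sigma\le\tilde\phi+\delta$. Moreover $\tilde\phi$ is $2\Lambda$-Lipschitz with respect to $\sqrt{\mathsf D}$.

**Lemma 5.** *There is a unit vector $\xi\in V_\lambda$ such that, if $x$ has density $d_\lambda|\langle\xi,v_x\rangle|^2$, then*
$$\Pr[\tilde\phi(x)>e_\lambda+\delta]\le\exp\big(-\delta^2d^2/(8\Lambda^2)\big).$$

*Proof.* We use the following case of Berndtsson's theorem [Ber09, Theorem 1.2]. Let $\mathcal L$ be a Hermitian line bundle with curvature $\omega$ on a compact Kähler manifold $X$. Let $\chi(s,x)$ be smooth, where $s=\operatorname{Re}t$ and $t$ lies in a vertical strip. Suppose $\omega+i\partial\bar\partial\chi\ge0$ jointly in $(t,x)$. Give $H^0(X,\mathcal L\otimes K_X)$ the $L^2$ norm with weight $e^{-\chi(s,\cdot)}$. Then the dual norm of each fixed linear functional is log-convex in $s$.

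Take $X$ to be the manifold of complete flags. By the Borel–Weil theorem, the functions $\langle\xi,v_x\rangle$ represent all holomorphic sections of $\mathcal L\otimes K_X$, where $\mathcal L$ has curvature
$$\omega=\sum_k(\lambda_k-\lambda_{k+1}+2)\,\omega_k\ge2\sum_k\omega_k.$$
Here $\omega_k=i\partial\bar\partial\log\det(I+\zeta^*\zeta)$ in graph coordinates $\zeta$ on the Grassmannian of $k$-planes. The conclusion is that $\log\langle u,T[e^{-\chi(s,\cdot)}]^{-1}u\rangle$ is convex in $s$ for each $u\ne0$.

Put $\nu=2\Lambda/d^2$ and $C=\nu^2d^2/2$. For $0<s<1/\nu$ consider
$$\chi_{x'}(s,x)=-s\big[\phi_\sigma(x')+\Lambda\mathsf D(x,x')\big]+Cs^2.$$
Up to a convex function of $s$, this is the sum over $k$ of $\nu s\operatorname{tr}(P_k(x)P')+\nu^2ds^2/2$, where $P'=P_k(x')$. In graph coordinates centered at any point,
$$\operatorname{tr}(P_kP')=\text{const}+2\operatorname{Re}\operatorname{tr}(P'_{12}\zeta)+\operatorname{tr}(P'_{22}\zeta\zeta^*)-\operatorname{tr}(P'_{11}\zeta^*\zeta)+O(\|\zeta\|^3).$$
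So $2\omega_k$ plus the Levi form of the $k$th term, evaluated on a tangent vector $(\tau,\zeta)$, is at least
$$\|\zeta\|_2^2-\nu\sqrt d\,|\tau|\,\|\zeta\|_2+\tfrac14\nu^2d\,|\tau|^2\ge0 .$$

Each $\chi_{x'}$ thus satisfies the hypothesis. So does $\frac1j\log\int e^{j\chi_{x'}}dx'$, which converges uniformly to $-s\tilde\phi+Cs^2$ as $j\to\infty$. It follows that
$$s\mapsto\log\langle u,T[e^{s\tilde\phi}]^{-1}u\rangle+Cs^2$$
is convex on $[0,1/\nu]$.

Let $u$ be a unit eigenvector of $T[\phi_\sigma]$ with eigenvalue $e_\lambda$. This convex function vanishes at $0$, with slope $-\langle u,T[\tilde\phi]u\rangle\ge-e_\lambda$. Hence $T[e^{s\tilde\phi}]$ has an eigenvalue at most $e^{se_\lambda+Cs^2}$. Take $s=\delta/(2C)\le1/\nu$, let $\xi$ be the corresponding eigenvector, and apply Markov's inequality. ∎

### B.4 Discarding registers

Let $m_1=m+m'=o(n)$. Let $\mathcal E$ be the channel that embeds a state $\omega$ on $V_\lambda$ as $(I/f^\lambda)\otimes\omega$ and then discards $m_1$ registers. With $S=\mathcal E(I)$, define the Petz recovery map
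$$\mathcal R(\cdot)=\mathcal E^*(S^{-1/2}\cdot S^{-1/2}).$$
This is a covariant channel from the support of $S$ back to $V_\lambda$. Put $\omega_*=\mathcal R\mathcal E(vv^*)$.

**Lemma 6.** *Uniformly in $\lambda$,*
$$\omega_*\preceq e^{o(d^2)}\int v_zv_z^*\,\mu(dz)+\omega',$$
*where $\mu$ is a probability measure on $\{z:\mathsf D(z,I)=o(1)\}$, and $\omega'\succeq0$ has trace $o(1)$.*

*Proof.* The operator $S$ commutes with rotations, so it preserves weight spaces. Hence $\omega_*$ is supported on weights obtained from $\lambda$ by deleting $m_1$ letters and adding $m_1$ letters. Let $\beta=\sqrt{n/m_1}\to\infty$, let $w=\operatorname{diag}(e^{-\beta i/d})$, and write $w^\lambda=\prod_iw_i^{\lambda_i}$. Then
$$\omega_*\preceq e^{\beta m_1}\pi_\lambda(w)/w^\lambda,\qquad\beta m_1=o(d^2).$$
Comparing with the character of the Verma module gives
$$\operatorname{tr}\pi_\lambda(w)/w^\lambda\le\prod_{i<j}(1-w_j/w_i)^{-1}\le e^{2d^2/\beta}=e^{o(d^2)}.$$

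Expand $\pi_\lambda(w)$ by (1), writing $w^{1/2}y=zB$. There $\prod g_i^{\lambda_i}\le w^\lambda$ and $d_\lambda\le2^{n+d^2}$. So it suffices to show that $\mathsf D(z,I)=o(1)$ outside a set of $y$ whose Haar measure is smaller than $e^{-Cd^2}$ for every constant $C$.

Let $s=\lceil\beta^{-1/4}d\rceil$ and $\epsilon=e^{-\beta s/(4d)}$. Call $y$ *exceptional* if, for some $k$, its leading $k\times k$ corner has at least $2s$ singular values below $\epsilon$. In that case its $k\times(k-s)$ corner $Y$ has $\det Y^*Y\le\epsilon^{2s}$. Under Haar measure this determinant is a product of independent $\mathrm{Beta}(a,d-k)$ variables with $s<a\le k$. Each has $(-s)$th moment $\binom{a+d-k-1}{s}/\binom{a-1}{s}\le2^d$. So the exceptional set has measure at most
$$d\,2^{d^2}\epsilon^{2s^2}\le d\,2^{d^2}e^{-\beta^{1/4}d^2/2}.$$

For almost every other $y$, the first $k$ columns span the graph of a matrix $A$ with fewer than $2s$ singular values above $1/\epsilon$. The first $k$ columns of $z$ span the graph of $w_{>k}^{1/2}Aw_{\le k}^{-1/2}$. After deleting the first $s$ rows, the norms of the two diagonal factors have product at most $\epsilon^2$. So this matrix has at most $3s$ singular values above $\epsilon$. Its singular values are the tangents of the principal angles, and hence $\|P_k(z)-P_k(I)\|_2^2\le6s+2d\epsilon^2=o(d)$ for every $k$. ∎

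### B.5 Assembling the pieces

Given $\lambda$ and $n-m$ registers, proceed as follows.

1. Use $m'$ registers to obtain $\rho_0$ as in Lemma 3(b).
2. Apply $\mathcal R$ to the other registers. (Outside the support of $S$, which never occurs, output $0$.)
3. Measure the resulting state $\omega$ so as to obtain $x$ with density $d_\lambda\langle\xi,\pi_\lambda(x)\omega\pi_\lambda(x)^*\xi\rangle$.
4. Output $\rho_0+x^*\sigma x$.

This algorithm is covariant. By $(\ast)$, the expected error of $x^*\sigma x$ as an estimate of $\rho_s$ is $\mathbb E\phi_\sigma(x)$, computed with $\omega=\omega_*$.

Suppose instead that $\omega=v_zv_z^*$ with $\mathsf D(z,I)=o(1)$. Then $xz$ has the density in Lemma 5, and $\phi_\sigma(x)\le\tilde\phi(xz)+\delta+o(1)$. So in that case $\phi_\sigma(x)>e_\lambda+3\delta$ has probability $e^{-\Omega(d^2)}$. By Lemma 6, its probability for $\omega=\omega_*$ is at most $e^{o(d^2)-\Omega(d^2)}+o(1)=o(1)$.

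Now average over $\lambda$. After this averaging the $m'$ registers hold independent copies of $\rho$, so both parts of Lemma 3 apply:
$$opt_m(\rho,n)\le\mathbb E\,e_\lambda+4\delta+o(1)\le opt(\rho,n)+9\delta+o(1).\qquad∎$$

## C Proof of Theorem 2

Throughout, $\eta=(n/d^2)^{1/3}\to0$ and $R=\lceil\eta d\rceil$.

### C.1 Proof of Proposition 2

If $n\le d$, then $\hat\tau=0$ and $\Psi=1$. So assume $n>d$. Let $k\le n/d$ be the number of rows with $\lambda_i>d$. Let the other rows form a partition $\mu$ of $n'$, and put $t=\sum_{i>k}a_i$. Expanding $B^*B$ as a sum over the rows of $B$ and applying the triangle inequality gives
$$\|\rho-\hat\tau\|_1\le t+\sum_{i\le k}\sqrt{(a_i+q_i)^2-4q_ig_i}.\tag{2}$$
We show that $a_i\approx\lambda_i/n$ and $g_i\approx c_i\lambda_i/n$, where $c_i=\lambda_i/(\lambda_i+d)$.

**A bound on the density.** Counting tableaux gives $f^\lambda\le\binom{n}{\lambda_1,\dots,\lambda_k,n'}f^\mu$. Weyl's formula gives $d_\lambda\le d_\mu\prod_{i\le k}\binom{\lambda_i+d}{d}$, with $d_\mu$ taken in dimension $d-k$. Integrating out the last $d-k$ columns and summing over $\mu$ contributes at most $t^{n'}$. So the density of $(\lambda_i,y_i)_{i\le k}$ is at most
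$$\binom{n}{\lambda_1,\dots,\lambda_k,n'}\,t^{n'}\prod_{i\le k}\binom{\lambda_i+d}{d}g_i^{\lambda_i}.\tag{3}$$

Let $\rho_i$ be the Schur complement of $\rho$ on $\{y_1,\dots,y_{i-1}\}^\perp$. Then $g_i=\langle y_i,\rho_iy_i\rangle$ and $a_ig_i=\|\rho_iy_i\|^2$. Let $\zeta_i$ be the squared length of the projection of $y_i$ on the top $R$ eigenvectors of $\rho_i$. The other eigenvalues are at most $1/R$, so $g_i\le\sqrt{\zeta_ia_ig_i}+1/R$, whence $\sqrt{g_i}\le\sqrt{\zeta_ia_i}+R^{-1/2}$. By Cauchy–Schwarz we may write
$$g_i=(1+2\eta)\,r_i\,z_i\,\tilde a_i,\qquad z_i=\frac{\zeta_i+\eta}{1+2\eta},\qquad\tilde a_i=a_i+\frac1{\eta R},\qquad r_i\le1.$$

Note that $k/(\eta R)\le\eta$. Let $\hat a$ be the normalization of $(\tilde a_1,\dots,\tilde a_k,t)$, and let $\hat\lambda=(\lambda_1,\dots,\lambda_k,n')/n$. Bound the multinomial and binomial probabilities by their relative entropy exponents, and apply Pinsker's inequality. Then (3) is at most $e^{o(n)}e^{-n\mathcal D}\prod_{i\le k}(1-z_i)^{-d}$, where
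$$\mathcal D=\tfrac12\|\hat\lambda-\hat a\|_1^2+\sum_{i\le k}\frac{\lambda_i}{n}\big[2(z_i-c_i)^2+1-r_i\big].$$

**Integrating the bound.** Under Haar measure, $\zeta_i$ is $\mathrm{Beta}(R,d-i+1-R)$ given the earlier columns. So the conditional mean of $(1-z_i)^{-d}$ is at most
$$(1+2\eta)^d\,\eta^{-(i+R)}\,\mathbb E(1-\zeta_i)^{-(d-i-R)}\le(1+2\eta)^d\,\eta^{-(k+R)}\binom dR=e^{o(d)}.$$
There are at most $n/d$ such factors, and at most $e^{3\sqrt n}$ choices of $(\lambda_i)_{i\le k}$. Under Keyl's measurement we therefore have $\mathbb Ee^{n\mathcal D}\le e^{o(n)}$, and so $\mathbb E\mathcal D=o(1)$. Consequently
$$\mathbb E\Big[\,|t-n'/n|+\sum_{i\le k}\big(|a_i-\lambda_i/n|+|g_i-c_i\lambda_i/n|\big)\Big]=o(1).$$

**Conclusion.** By $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and Cauchy–Schwarz, substituting these values changes the mean of the right side of (2) by $o(1)$. After the substitution it equals $\sum_i\frac{\lambda_i}n\psi(\lambda_i/d)$.

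The function $p\mapsto p-p\,\psi(np/d)$ is $1$-Lipschitz and vanishes for $p\le d/n$. So the last sum differs from $\Psi$ by at most $\sum_{i\le n/d}|\lambda_i/n-p_i|$. By [OW16, Theorem 1.7], $\mathbb E\sum_{i\le j}|\lambda_i/n-p_i|\le(4j+1)/\sqrt n$ for every $j$. For $j\le n/d$ this is $o(1)$. ∎

### C.2 Proof of Proposition 3

Let $P$ project onto the eigenvectors of $\sigma$ with the $R$ eigenvalues of largest modulus. Put $d'=d-R$, $c(\sigma)=\operatorname{tr}(P^\perp\sigma)/d'$ and $E=P^\perp\sigma-cP^\perp$. Then $\sigma=\tau+cI+E$, where $\tau$ is supported on $P$. Also $|c|\le2/d'$ and $\|E\|_2^2\le4/R$.

**Step 1: the part $E$ does not help.** Let $S=\operatorname{sign}(\rho-\tau-cI)$. Then
$$\|\rho-\sigma\|_1\ge\|\rho-\tau-cI\|_1-\operatorname{tr}(SE).$$
Let $H_a$ be an orthonormal basis of the Hermitian matrices supported on $P^\perp$. Since $E$ is traceless, $\sum_a[H_a,[H_a,E]]=2d'E$.

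Fix $\sigma$. Each $H_a$ commutes with $\tau+cI$, so conjugating $\rho$ by $e^{itH_a}$ conjugates $S$ in the same way. Let $\mathsf s_a$ be the derivative of the log-likelihood of $\sigma$ along this rotation. Integration by parts against Haar measure gives
$$2d'\,\mathbb E\operatorname{tr}(SE)=-\mathbb E\sum_a\operatorname{tr}\big(S\,i[H_a,E]\big)\,\mathsf s_a .$$

The squares of the traces on the right sum to at most $\|[E,S]\|_2^2\le16/R$. The sum $\sum_a\mathsf s_a^2$ only grows if we extend to a basis of all Hermitian matrices, and it then does not depend on the basis. The Fisher information of any measurement along $e^{itH}$ is at most $4n\operatorname{tr}(\rho H^2)$ [BC94]. So $\mathbb E\sum_a\mathsf s_a^2\le4nd$.

By Cauchy–Schwarz, $|\mathbb E\operatorname{tr}(SE)|=O(\sqrt{n/(dR)})=o(1)$. In view of Fact 1, it remains to prove $\mathbb E\|\rho-\tau\|_1\ge\Psi-o(1)$.

**Step 2: the small eigenvalues are lost.** Among $r=R,3R,9R,\dots$ below $\sqrt{Rd}$, choose one with $p_{r+1}+\dots+p_{3r}=o(1)$. Write $\rho=\rho_1+\rho_2$, where $\rho_1$ carries the top $r$ eigenvalues. The support $Q$ of $\rho_1-\tau$ has dimension at most $2r$, so $\operatorname{tr}Q\rho_2=o(1)$. Pinching by $Q$ gives
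$$\|\rho-\tau\|_1\ge\|\rho_1-\tau\|_1+\operatorname{tr}\rho_2-o(1).\tag{4}$$

**Step 3: the overlaps are limited.** Let $X$ be the $d\times r$ matrix of top eigenvectors $x_i$. Put $\Gamma=X^*P^\perp X$ and $u=\operatorname{diag}(np_i/d)_{i\le r}$. We claim that for each fixed $\epsilon>0$, with probability $1-o(1)$,
$$\Gamma\succeq(1-\epsilon)(I+u)^{-1}.\tag{5}$$

Fix a unit vector $b\in\mathbb C^r$ and put $x=Xb$. The quantity $1/(b^*\Gamma^{-1}b)$ is the squared distance from $x$ to $\operatorname{ran}P+X(b^\perp)$. We use this as its definition if $\Gamma$ is singular.

Reveal to the algorithm the restriction of $X$ to $b^\perp$. Then $x$ is a uniform unit vector in a known space $\mathcal H$ of dimension $D=d-r+1$. Also replace each copy of $\rho$ by the more informative state $|M\rangle\langle M|\oplus\rho_2$, where $M=X\operatorname{diag}(\sqrt{p_i})$.

We have $|M\rangle=x\otimes b'+|M_0\rangle$, where $b'$ and $M_0$ are known, $n\|b'\|^2=d\,b^*ub$, and $M_0$ is orthogonal to $\mathcal H\otimes\mathbb C^r$. The distance in question ignores the phase of $x$, so we may average over that phase. The input can then be prepared from $j$ copies of $x$ and some number of copies of $\rho_2/\operatorname{tr}\rho_2$. Here $j$ is binomial with mean $d\,b^*ub$.

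Given $x$, the eigenbasis of $\rho_2$ is uniform in $\mathcal H\ominus x$. Its copies therefore form a mixture, over partitions $\kappa$ of size at most $n$, of normalized isotypic projectors for $\mathcal H\ominus x$. By Weyl's formula, each is at most
$$\prod_{i<D}\Big(1+\frac{\kappa_i}{D-i}\Big)\le\exp\sum_{i<D}\sqrt{\frac n{i(D-i)}}\le e^{\pi\sqrt n}$$
times the normalized isotypic projector for $\mathcal H$, which does not depend on $x$. So we may ignore these copies at the cost of a factor $e^{\pi\sqrt n}=e^{o(d)}$ in probability.

For an $R$-dimensional subspace $F\subset\mathcal H$, consider the operator $\int\mathbf 1[\operatorname{dist}^2(x,F)\le s]\,(xx^*)^{\otimes j}dx$. It is diagonal in a monomial basis adapted to $F$. Its eigenvalues are
$$\Pr[\mathrm{Beta}(D-R+l,R+j-l)\le s]\big/\dim\mathrm{Sym}^j\mathcal H,\qquad0\le l\le j,$$
and the largest has $l=0$. So however $F$ is chosen from $x^{\otimes j}$, the variable $\operatorname{dist}^{-2}(x,F)$ is stochastically at most $1+\gamma_{R+j}/\gamma_{D-R}$, where the $\gamma$'s are independent Gamma variables.

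Since $r,R=o(d)$, Chernoff bounds now give, for fixed $\epsilon'>0$,
$$\Pr\big[b^*\Gamma^{-1}b>(1+\epsilon')\,b^*(I+u)b\big]\le e^{-\Omega(d)}.$$
Apply this with $b$ proportional to $(I+u)^{-1/2}z$, for each $z$ in an $\epsilon'$-net of the unit sphere of $\mathbb C^r$. The net has $e^{o(d)}$ points. So with probability $1-o(1)$, the matrix $\Gamma$ is invertible and $\Gamma^{-1}\preceq\frac{1+\epsilon'}{1-2\epsilon'}(I+u)$. This proves (5).

**Step 4: a dual certificate.** Assume (5), and put $s_i=(1-\epsilon)\min\{\frac12,\frac1{1+u_i}\}$. Then $0\preceq\Gamma-\operatorname{diag}(s_i)\preceq\Gamma$. So $\Gamma-\operatorname{diag}(s_i)=X^*WX$ for some $0\preceq W\preceq P^\perp$. Dilating $W$ to a projector and adding $P$ gives a projector $P'\succeq P$, on a larger space, with $X^*(I-P')X=\operatorname{diag}(s_i)$.

The vectors $y_i=P'x_i/\sqrt{1-s_i}$ and $z_i=(I-P')x_i/\sqrt{s_i}$ are orthonormal. The matrix $\sum_i(y_iz_i^*+z_iy_i^*)$ has norm $1$ and is orthogonal to $\tau$. Pairing it with $\rho_1-\tau$ gives
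$$\|\rho_1-\tau\|_1\ge\sum_{i\le r}2p_i\sqrt{s_i(1-s_i)}\ge\sqrt{1-\epsilon}\sum_{i\le r}p_i\,\psi(u_i).$$
Since $\psi\le1$ and $\epsilon$ is arbitrary, this and (4) complete the proof. ∎

## D Proof of Proposition 1

Wang [Wan26, Theorem 5.14 and the proof of Theorem 5.15] shows that estimating $\|\tau-I/d'\|_1$ to within a small enough constant, for an unknown state $\tau$ on $\mathbb C^{d'}$, requires $\Omega(d'^2/\log^2d')$ copies. We reduce from this problem, with $d'=\lfloor d/2\rfloor$.

Suppose an algorithm without advice has error $opt+o(1)$, and run it on randomly rotated copies. By Theorem 2 and Proposition 3, the number $c=c(\sigma)$ satisfies $\mathbb E\|\rho-cI\|_1\le\|\rho-\theta I\|_1+o(1)$.

Fix a small $\eta>0$. Outside the interval between $p_{\lceil(1/2+\eta)d\rceil}$ and $p_{\lfloor(1/2-\eta)d\rfloor}$, the convex function $c\mapsto\|\rho-cI\|_1$ has slope at least $2\eta d$ in absolute value. So with probability $1-o(1)$, $c$ lies within $\eta/d$ of that interval.

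For $0\le j\le d'$, a copy of $\rho_j=(\tau\oplus I_j/d'\oplus0)/(1+j/d')$ can be made from at most one copy of $\tau$. Let $\bar\tau_i$ be the smaller of $1/d'$ and the $i$th largest eigenvalue of $\tau$. Set $\bar\tau_i=1/d'$ for $i\le0$, and $\bar\tau_i=0$ for $i>d'$. On input $\rho_j$, the number $\min\{(1+j/d')c,\,1/d'\}$ determines $\bar\tau_{d'-j}$ up to $O(\eta d)$ in the index and $O(\eta/d)$ in the value.

The sequence $\bar\tau_i$ is monotone with values in $[0,1/d']$. So $O(1/\eta)$ equally spaced values of $j$ determine
$$\sum_{i=1}^{d'}\bar\tau_i=1-\tfrac12\|\tau-I/d'\|_1$$
to within $O(\eta)$, with probability $1-o(1)$. This uses $O(n/\eta)=o(d^2/\log^2d)$ copies, which contradicts Wang's bound when $\eta$ is small. ∎
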